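# Learning Rates and Martingale Transforms: The Exact Regret Bounds of Gradient Descent with an Adaptive Learning Rate per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**
The AdaLip optimizer has an $\mathcal O(\sqrt T)$ regret guarantee, provided that its learning rate never increases and its weights remain bounded. We determine all regret bounds, in terms of the comparator and the accumulated squared gradients, that unprojected gradient descent can attain through its learning rates per layer. A bound is attainable exactly when a corresponding inequality holds for martingale transforms. Burkholder's constant thereby becomes an optimal regret constant. We also give an explicit safeguard for AdaLip. It keeps the $\mathcal O(\sqrt T)$ rate for bounded weights without monotonicity, and it has regret $\mathcal O(\sqrt T\log T)$ with no assumption on the weights. A lower bound for all learning rate rules matches this second rate and its leading constant.

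**Keywords** Online learning · Adaptive learning rate · Regret · Martingale transform · Lower bound

## 1 Introduction

Neural networks are trained by correcting their weights after each batch of data. Let $w=(w^1,\dots,w^J)$ be the weights of the $J$ layers, $f_t$ the loss of batch $t$, and $g_t$ a subgradient of $f_t$ at $w_t$. Gradient descent with one learning rate per layer performs the update

$$w^j_{t+1}=\Pi_{\mathcal F^j}\big(w^j_t-A^j_t\,g^j_t\big),\qquad A_t^j\ge0,\tag{1}$$

where $\Pi_{\mathcal F^j}$ projects onto a feasible set. In practice the projection is usually absent, and the learning rates are the only control that the optimizer has.

Ioannou, Tagaris and Stafylopatis [1] proposed AdaLip, which derives the rate of each layer from an estimate of the Lipschitz constant of the gradient:

$$A_t=\frac{\alpha_0}{\sqrt t}S_t,\qquad S_t=\gamma S_{t-1}+(1-\gamma)\frac{\|g_{t-1}\|}{\|g_t-g_{t-1}\|+c_t}.\tag{2}$$

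For convex losses, their Theorem 1 bounds the regret by

$$\left[\frac{2r^2(2G+c_T)}{\alpha_0\,g_{\min}(1-\gamma)}+G^2\alpha_0\Big(1+\frac G{c_1}\Big)\right]\sqrt T.\tag{3}$$

Here $G$ and $g_{\min}$ bound the nonzero gradient norms from above and below. The term $c_t$ must be large enough to make $A_t$ non-increasing, and the weights are assumed to satisfy $\|w_t\|\le r$. However, the experiments of [1] use a constant $c_t$, and nothing in the listed algorithm confines the weights.

In this study we remove these assumptions and find the exact cost of removing the last one. More generally, we describe which guarantees can replace Eq. 3 when the rule for the learning rates is arbitrary.

## 2 Related Work

The classical analysis of Eq. 1 combines decreasing rates with a bounded domain [2], and the same holds for AdaGrad [3, 4]. Rates built from moving averages can cause linear regret [5]. AMSGrad [5] responds by enforcing monotonicity and AdaBound [6] by clipping. Recently, Meunier and Hendrickx [7] found the exact minimax regret and the optimal schedule of projected gradient descent for a known horizon and a known diameter.

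Much less is known without a bounded domain. A constant rate $\alpha$ gives regret at most $\|u\|^2/(2\alpha)+\frac\alpha2\sum_t\|g_t\|^2$ against a comparator $u$, which is linear in $T$. Orabona and Pál [8] showed that the usual decreasing rates can also suffer linear regret. The standard remedies change the update itself. They include dual averaging [9] and stabilization [10], which achieve $\mathcal O(\sqrt T)$, and coin betting [11]. Methods that tune the rate without knowing the diameter [12–14] are analyzed for a fixed objective, and their guarantees are not adversarial regret bounds. We know of no earlier determination of the optimal anytime regret of Eq. 1 without projection.

The closest ideas come from the correspondence between regret bounds and martingale inequalities, developed by Rakhlin and Sridharan [15] and by Foster, Rakhlin and Sridharan [16]. The ZigZag algorithm [17] uses Burkholder's theory of martingale transforms [18, 19] to obtain regret bounds. In these works the learner may move in any direction. We show that martingale transforms describe exactly the learner who chooses only learning rates.

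Several of our tools are borrowed. The value function in Theorem 1 follows Burkholder's method, as in [16]. Orthogonal gradients appear in the lower bounds of [20]. Our algorithm combines stabilization [10], a Kaczmarz step [21] and clipping [6]. The contributions are the following:

- A necessary and sufficient condition for a regret bound to be attainable by learning rates per layer (Theorem 1), and a family of bounds with optimal constants (Corollary 1).
- An explicit version of AdaLip that needs no condition on $c_t$, on the gradient norms or on the weights (Theorem 2).
- A matching lower bound, which identifies $\frac12rG\sqrt T\log T$ as the optimal anytime regret without projection (Theorem 3).

## 3 Theoretical Analysis

### 3.1 Preliminaries

Layer $j$ has dimension $d_j\ge2$, and $d=\sum_jd_j$. Norms are Euclidean and logarithms are natural. Weights are measured from their initialization, so $w_1=0$. The feasible set $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^J$ is closed, convex and contains $0$. "Without projection" means $\mathcal F=\mathbb R^d$. A *rule* chooses the rates in Eq. 1 as deterministic functions of $g_1,\dots,g_t$.

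For $x\in\mathbb R^d$, write $[x]=(\|x^1\|^2,\dots,\|x^J\|^2)$. Define

$$\theta_T=-\sum_{t\le T}g_t,\qquad W_T=-\sum_{t\le T}\langle g_t,w_t\rangle,\qquad V_T=\sum_{t\le T}[g_t].$$

For convex losses,

$$\sum_{t\le T}\big(f_t(w_t)-f_t(u)\big)\le R_T(u):=\sum_{t\le T}\langle g_t,w_t-u\rangle=\langle\theta_T,u\rangle-W_T,$$

with equality for linear losses. Our upper bounds concern $R_T(u)$ and our lower bounds use linear losses, so both apply to the true regret. A rule *attains* a function $\psi$ if $R_T(u)\le\psi(u,V_T)$ for all $T\ge0$ and all $u\in\mathcal F$.

### 3.2 Background

**Definition 1** Let $M_0,\dots,M_n$ be an $\mathbb R^d$-valued martingale on a finite probability space, with filtration $(\mathcal G_k)$ and $\mathcal G_0$ trivial. Put $dM_0=M_0$ and $dM_k=M_k-M_{k-1}$. A *transform* of $M$ is a process

$$N^j_k=\sum_{i=0}^kQ^j_i\,dM^j_i,$$

where $Q_i^j$ is an orthogonal $d_j\times d_j$ matrix, constant for $i=0$ and $\mathcal G_{i-1}$-measurable for $i\ge1$. A *test* is a triple $(M,N,U)$ in which $U$ is any $\mathbb R^d$-valued random vector on the same space.

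We use the following results of Burkholder [18, 19]. Let $1<p,q<\infty$ and $1/p+1/q=1$. If two martingales in a Hilbert space satisfy $\|dM_k\|\le\|dN_k\|$ for all $k\ge0$, then

$$\mathbb E\|M_n\|^q\le(\max\{p,q\}-1)^q\,\mathbb E\|N_n\|^q.\tag{4}$$

The constant is best possible already for real martingales on finite spaces with $dM_k=\pm dN_k$ and deterministic signs. For $q\ge2$, the same constant is best possible when $\|N_n\|^2$ is replaced by $\sum_k\|dM_k\|^2$.

The link with gradient descent is a conservation law. For a point $\xi\in\mathbb R^d$, which we call a *centre*, let

$$a_t(\xi)=W_t+\langle w_{t+1},\xi-\theta_t\rangle .$$

Call step $t$ *neutral about $\xi$* if $\langle g^j_t,\xi^j-\theta^j_t\rangle=0$ in every layer.

**Lemma 1** *Without projection, a step that is neutral about $\xi$ changes neither $a_t(\xi)$ nor $V_t+[\xi-\theta_t]$, whatever the learning rates are.*

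In one layer, a neutral step turns $Z=\xi-\theta$ through an angle $\varphi\in[0,\pi/2]$ and multiplies its length by $\cos\varphi$. The gradient that does this has norm $\|Z\|\sin\varphi$. Many small steps can therefore rotate $Z$ while adding almost nothing to $V_t$. These rotations play the role of the matrices $Q_i^j$.

### 3.3 Characterizing the Attainable Regret

**Lemma 2** *Let $N$ be a transform of $M$. For every integer $\nu\ge2$ there is a random gradient sequence $g_1,\dots,g_\tau$ such that $\theta_\tau=M_n$ and every rule without projection has $\mathbb EW_\tau=0$. The gradients satisfy $\|g_t^j\|\le h_\nu$ for a constant $h_\nu>0$, and as $\nu\to\infty$,*

$$h_\nu\to0,\qquad V_\tau\to[N_n],\qquad h_\nu^2\,\tau\to\max_j\|N^j_n\|^2 .$$

Thus every transform gives an attack on all rules at once. Our main theorem states that there is no other obstruction.

**Theorem 1** *Let $\psi:\mathbb R^d\times[0,\infty)^J\to\mathbb R\cup\{+\infty\}$ be upper semicontinuous in its second argument, and let $G>0$. The following are equivalent.*

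*(a) Without projection, some rule attains $\psi$ on all sequences with $\|g_t\|\le G$.*

*(b) Every test satisfies*

$$\mathbb E\langle M_n,U\rangle\le\mathbb E\,\psi(U,[N_n]).\tag{5}$$

*(c) For every feasible set, some rule attains $\psi$ on all gradient sequences.*

*Moreover, under (b), each step has a nonempty closed convex set of rate vectors, determined by the history, such that any choices from these sets attain $\psi$.*

In the proof, the learning rates of the layers arise as Lagrange multipliers. By the last assertion, AdaLip can be given any attainable guarantee by projecting its rates onto these sets. Combining Theorem 1 with Eq. 4 gives optimal constants.

**Corollary 1** *Let $J=1$, $\alpha>0$, $1<p<\infty$ and $1/p+1/q=1$. The smallest $C\ge0$ for which a rule without projection can guarantee*

$$R_T(u)\le\frac{\|u\|^p}{p\,\alpha^{p-1}}+\frac\alpha q\Big(C\sqrt{V_T}\Big)^q\qquad\text{for all }u\text{ and }T\tag{6}$$

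*is $C=\max\{p,q\}-1$. This remains true if $\|g_t\|\le G$ and $V_T$ is replaced by $G^2T$. For $p\le2$, no deterministic online algorithm of any kind satisfies Eq. 6 with a smaller $C$.*

The case $p=2$ is the classical bound for a constant rate. Every $p>2$ gives sublinear regret against all comparators, with no known horizon or radius. The proofs are in Appendix A.

### 3.4 Motivation

The rule of Theorem 1 is defined by an infimum over martingales, so it is not a practical optimizer. Also, a bound of order $\sqrt T$ on a ball of comparators corresponds to $q=1$, where the constant in Eq. 4 is infinite. At this endpoint martingale transforms satisfy $L\log L$ inequalities instead [22]. This suggests a regret of order $\sqrt T\log T$, which the next two sections establish directly.

## 4 Proposed Optimization Framework

### 4.1 AdaLip-W

Algorithm 1 runs separately in each layer, and we drop the layer index. It computes the rate $\bar A_t$ that would bring the weights closest to a stabilized reference point. It then clips the rate of AdaLip to a window around $\bar A_t$. The weights still move only by Eq. 1.

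**Algorithm 1** AdaLip-W (AdaLip with a window)

**Input:** $D>0$, $b_0>0$, $\kappa\ge0$, and any parameters for Eq. 2
**Initialize:** $w_1=m_0=0$, $\lambda_0=b_0$
**for** $t=1,2,\dots$ **do**

1. Receive $g_t$. Set $b_t=\sqrt{b_{t-1}^2+\|g_t\|^2}$ and $\hat m_t=m_{t-1}-g_t$.
2. Set $\lambda_t=\max\{\lambda_{t-1},b_t,\|\hat m_t\|\}$, $\eta_t=D/\lambda_t$ and $\omega_t=\kappa D/b_t$.
3. Set $\bar A_t=\langle g_t,w_t-\eta_t\hat m_t\rangle/\|g_t\|^2$, or $\bar A_t=0$ if $g_t=0$.
4. Let $A_t$ be the point of $[(\bar A_t-\omega_t)_+,(\bar A_t+\omega_t)_+]$ nearest to $\alpha_0S_t/\sqrt t$.
5. Set $w_{t+1}=\Pi_{\mathcal F}(w_t-A_tg_t)$ and $m_t=\Pi_{\mathcal F}(\eta_t\hat m_t)/\eta_t$.

**end for**

**Theorem 2** *Consider one layer, any feasible set and any gradients. Let $u\in\mathcal F$ with $\|u\|<D$, and put*

$$\mu=\tfrac12\big(1-\|u\|^2/D^2\big),\qquad\ell_T=\log(b_T/b_0),\qquad\rho_T=\max_{t\le T}\|w_t\|.$$

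*For every $T\ge1$, Algorithm 1 satisfies*

$$R_T(u)\le Db_T\left[\log\frac1\mu+\min\Big\{\ell_T+\kappa\sqrt{2\ell_T}+2,\ \ \frac{3\rho_T}{2D}+\kappa^2+\frac92\Big\}\right].\tag{7}$$

*The regret of the network is at most the sum of these bounds over the layers.*

Suppose, as in [1], that the weights and the comparator have norm at most $r$. With $D=\sqrt2\,r$ and $\kappa=1$, Eq. 7 gives

$$R_T(u)\le12\,r\sqrt{b_0^2+\textstyle\sum_t\|g_t\|^2}.$$

This recovers the rate of Eq. 3, with no dependence on $g_{\min}$, $c_t$, $\gamma$ or $\alpha_0$ and with no monotonicity condition. If nothing is assumed about the weights and $\|g_t\|\le G$, the algorithm still guarantees, for any $D>r$ and uniformly over $\|u\|\le r$,

$$R_T(u)\le\big(\tfrac12+o(1)\big)DG\sqrt T\log T.\tag{8}$$

### 4.2 Implementation Details

The safeguard stores one vector and two scalars per layer. Without projection, a step costs $\mathcal O(d)$ operations. Neither $T$ nor $G$ is needed, but $D$ must exceed the norm of the comparator. The proof uses only that $A_t$ lies in the window, so any other proposal may replace Eq. 2.

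## 5 Adversarial Framework

To assess Eq. 8, we compare it with all other rules. Fix positive numbers $r_j$ and $G_j$. For a rule without projection, let $\mathcal R(T)$ be the supremum of $R_T(u)$ over linear losses with $\|g^j_t\|\le G_j$ and comparators with $\|u^j\|\le r_j$.

**Theorem 3** *Every rule with $\mathcal R(T)/T\to0$ satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\sqrt T\log T}\ge\frac12\sum_jr_jG_j.$$

*Consequently,*

$$\inf_{\text{rules}}\ \limsup_{T\to\infty}\frac{\mathcal R(T)}{\sqrt T\log T}=\frac12\sum_jr_jG_j.\tag{9}$$

The lower bound holds at every sufficiently large horizon and uses only two coordinates per layer. It also covers rules that share information between layers.

## 6 Discussion and Future Work

### 6.1 The Bounded Weights Assumption

Theorems 2 and 3 separate the assumptions behind Eq. 3. The conditions on $c_t$ and $g_{\min}$ can be replaced by clipping, at no cost in the rate. The bound on the weights is essential: without it, every learning rate rule loses a factor of order $\log T$. Dual averaging and stabilization avoid this factor because they also move the weights toward the initialization.

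### 6.2 Limitations

Condition (b) is sufficient for every feasible set, but its necessity is proved only without projection. An exact condition for a given bounded set remains open. The lower bounds need $d_j\ge2$, so they do not cover one rate per coordinate, and they do not cover momentum. We have not evaluated Algorithm 1 experimentally, and we make no claim about how often its clipping is active in practice.

## 7 Conclusion

The regret bounds available to unprojected gradient descent with learning rates per layer are exactly those given by inequalities for martingale transforms. This yields optimal constants for a whole family of bounds. For a ball of comparators, the optimal anytime regret has order $\sqrt T\log T$, and a clipped AdaLip comes arbitrarily close to its leading constant.

## Appendix A Proofs

### Proof of Lemma 1

Substitute $W_t=W_{t-1}-\langle g_t,w_t\rangle$, $\theta_t=\theta_{t-1}-g_t$ and Eq. 1 into the definition of $a_t$. This gives

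$$a_t(\xi)-a_{t-1}(\xi)=-\sum_jA^j_t\langle g_t^j,\xi^j-\theta^j_t\rangle=0.$$

Since $\xi-\theta_{t-1}=(\xi-\theta_t)-g_t$, orthogonality also gives $[\xi-\theta_{t-1}]=[\xi-\theta_t]+[g_t]$. □

### Proof of Lemma 2

Stage $k=1,\dots,n$ consists of $\nu$ steps that are neutral about $M_{k-1}$. In layer $j$, they turn $M^j_{k-1}-\theta^j$ into the direction of $(Q_k^j)^\top N^j_{k-1}$, through equal angles of at most $\pi/\nu$. If either vector is zero, we use zero gradients in that layer.

The gradients up to stage $k$ are $\mathcal G_{k-1}$-measurable, and hence so is $w_{k\nu+1}$. By Lemma 1,

$$a_{k\nu}(M_k)-a_{(k-1)\nu}(M_{k-1})=\langle w_{k\nu+1},dM_k\rangle,$$

which has mean zero. Thus $\mathbb E\,a_{n\nu}(M_n)=a_0(M_0)=0$.

We claim that $[M_k-\theta_{k\nu}]\to[N_k]$ and $V_{k\nu}\to0$ as $\nu\to\infty$. This is clear for $k=0$. Stage $k$ multiplies each length by a factor between $\cos^\nu(\pi/\nu)$ and $1$, and this factor tends to $1$. By Lemma 1 and induction, the increase of $V$ tends to zero, and $M^j_{k-1}-\theta^j_{k\nu}\to(Q^j_k)^\top N^j_{k-1}$. Adding $dM^j_k$ gives $M^j_k-\theta^j_{k\nu}\to(Q^j_k)^\top N^j_k$, which proves the claim.

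Let $B>0$ be a constant upper bound on $\sum_k\|dM_k\|$. Turning never increases a length, so all lengths above are at most $B$. All gradients so far therefore satisfy $\|g_t^j\|\le h_\nu:=\pi B/\nu$.

Finally, let $Z=M_n-\theta_{n\nu}$ and $n'=\lceil\max_j\|Z^j\|^2/h_\nu^2\rceil$. Play $n'$ steps neutral about $M_n$, of norm $\|Z^j\|/\sqrt{n'}$ in layer $j$. Each reduces the squared distance to $M_n^j$ by $\|Z^j\|^2/n'$. Hence $\theta_\tau=M_n$ at time $\tau=n\nu+n'$. Lemma 1 gives

$$W_\tau=a_\tau(M_n)=a_{n\nu}(M_n),\qquad V_\tau=V_{n\nu}+[Z]\to[N_n].$$

The limit of $h_\nu^2\tau$ follows from the definition of $n'$ and from $h_\nu^2n\nu\to0$. □

### Proof of Theorem 1

The implication (c) ⇒ (a) is immediate.

**(a) ⇒ (b).** Apply Lemma 2 to the test, with $\nu$ so large that $\sqrt Jh_\nu\le G$. For every outcome,

$$\langle M_n,U\rangle-W_\tau=R_\tau(U)\le\psi(U,V_\tau).$$

Take expectations and let $\nu\to\infty$. The space is finite and $\psi(u,\cdot)$ is upper semicontinuous, so Eq. 5 follows.

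**(b) ⇒ (c).** For $u\in\mathcal F$ and $v\in[0,\infty)^J$, define

$$\Gamma(u,v)=\inf\ \mathbb E\big[\psi(U,[N_n])-\langle M_n-M_0,U\rangle\big],$$

where the infimum is over tests with $U\in\mathcal F$, $\mathbb EU=u$ and $[M_0]=v$. Constant tests give $\Gamma\le\psi$. In any test we may replace $M_0$ by a vector $X$ with $[X]=[M_0]$, keep the later increments, and adjust $Q_0$ so that $N$ is unchanged. Hence (b) gives

$$\langle X,u\rangle\le\Gamma(u,[X]).\tag{A.1}$$

In particular, $\Gamma>-\infty$.

*Step 1: concavity.* We show that, for fixed $v$, the function

$$(u,X)\mapsto\langle X,u\rangle-\Gamma(u,v+[X])\tag{A.2}$$

is jointly concave on $\mathcal F\times\mathbb R^d$. Let $(u,X)=\sum_{i=1}^2\pi_i(u_i,X_i)$ be a convex combination with positive weights. For each $i$, take a test admissible for $\Gamma(u_i,v+[X_i])$.

In layer $j$, choose orthonormal vectors $e,e'$ such that $X_1^j-X_2^j$ is a multiple of $e$. Start a new test at

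$$M_0^j=N_0^j=\langle X^j,e\rangle e+\sqrt{v^j+\|X^j\|^2-\langle X^j,e\rangle^2}\;e'.$$

With probability $\pi_i$, take $dM_1=dN_1=X_i-X$. Then $[N_0]=v+[X]$ and $[N_1]=v+[X_i]$. In each layer, some orthogonal matrix maps the starting point of the $i$th transform to $N_1^j$. Continue with the later increments and the vector $U$ of test $i$, multiplying its matrices on the left by this orthogonal matrix. Taking infima over the two tests gives

$$\Gamma(u,v+[X])\le\sum_i\pi_i\big(\Gamma(u_i,v+[X_i])-\langle X_i-X,u_i\rangle\big).$$

This is the concavity of Eq. A.2.

*Step 2: the invariant.* We maintain

$$R_t(u)+\langle X,u-w_{t+1}\rangle\le\Gamma(u,V_t+[X])\qquad(u\in\mathcal F,\ X\in\mathbb R^d).\tag{A.3}$$

Maximizing over the directions of the $X^j$ shows that this is equivalent to

$$R_t(u)+\sum_jx_j\|u^j-w^j_{t+1}\|\le\Gamma\big(u,V_t+(x_j^2)_j\big)\qquad(u\in\mathcal F,\ x_j\ge0).\tag{A.4}$$

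For $t=0$, the invariant is Eq. A.1. Taking $X=0$ in it gives $R_t(u)\le\psi(u,V_t)$, as required.

Suppose that it holds at time $t-1$ and that $g_t$ has been revealed. Define

$$F(X)=\sup_{u\in\mathcal F}\big\{R_t(u)+\langle X,u-w_t\rangle-\Gamma(u,V_t+[X])\big\}.$$

Since $R_t$ is affine, $F$ is concave by Step 1. Also,

$$R_t(u)+\langle X,u-w_t\rangle=R_{t-1}(u)+\langle X-g_t,u-w_t\rangle.$$

If $\langle X^j,g_t^j\rangle\ge0$, then $\|X^j-g_t^j\|^2\le\|X^j\|^2+\|g_t^j\|^2$. Applying Eq. A.4 at time $t-1$ with $x_j^2=\|X^j\|^2+\|g^j_t\|^2$ therefore gives

$$F(X)\le0\quad\text{whenever }\langle X^j,g^j_t\rangle\ge0\text{ for all }j.\tag{A.5}$$

*Step 3: the learning rates.* We claim that there are $A^1,\dots,A^J\ge0$ with

$$F(X)+\sum_jA^j\langle X^j,g^j_t\rangle\le0\qquad\text{for all }X.\tag{A.6}$$

The set $\{F>-\infty\}$ is convex. It is also symmetric, because membership depends only on $[X]$. If it is empty, any rates work. Otherwise its relative interior contains $0$, and $F(0)$ is finite by Eq. A.5. A concave function that is finite at a relative interior point of its domain never equals $+\infty$, so $F$ is proper.

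We now use the Kuhn–Tucker theorem [23, Theorem 28.2]. It states that if a proper concave function has a finite supremum under finitely many affine inequality constraints, and a feasible point lies in the relative interior of its domain, then there are nonnegative multipliers for which the Lagrangian has the same supremum over the whole space. Applied to Eq. A.5, it gives Eq. A.6.

The nonnegative solutions of Eq. A.6 form a closed convex set. Choose any of them as $A_t$. Then Eq. A.3, and hence Eq. A.4, holds with $w_t^j-A_t^jg_t^j$ in place of $w^j_{t+1}$. Projection does not increase the distance to $u^j\in\mathcal F^j$, so Eq. A.4 holds for $w_{t+1}$. □

### Proof of Corollary 1

We have

$$\sup_u\Big\{\langle\theta,u\rangle-\frac{\|u\|^p}{p\,\alpha^{p-1}}\Big\}=\frac\alpha q\|\theta\|^q.$$

For the bound in Eq. 6, condition (b) thus reads $\mathbb E\|M_n\|^q\le C^q\,\mathbb E\|N_n\|^q$. The first claim follows from Eq. 4 and its sharpness, since real $\pm1$ transforms embed in a line with $Q_i=\pm I$.

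Replacing $V_T$ by $G^2T$ only weakens the upper bound. For the lower bound, multiply the gradients of Lemma 2 by $G/h_\nu$. The steps remain neutral about the rescaled centres, so still $\mathbb EW_\tau=0$. The assumed guarantee says that

$$W_\tau\ge\frac\alpha q\big(\|\theta_\tau\|^q-C^q(G^2\tau)^{q/2}\big).$$

Hence $\mathbb E\|M_n\|^q\le C^q\,\mathbb E(h_\nu^2\tau)^{q/2}$, and the right side tends to $C^q\,\mathbb E\|N_n\|^q$.

For the last claim, give an arbitrary algorithm the gradients $g_{k+1}=-dM_k$. Then $\mathbb EW_{n+1}=\langle w_1,M_0\rangle$, which is nonpositive after replacing $M$ by $-M$ if necessary. Eq. 6 implies $\mathbb E\|M_n\|^q\le C^q\,\mathbb E(\sum_k\|dM_k\|^2)^{q/2}$. For $q\ge2$, this forces $C\ge q-1$. □

### Proof of Theorem 2

Put $\eta_0=D/b_0$, $z_t=\eta_tm_{t-1}$ and $z_t'=\eta_tm_t$, so that $z'_t=\Pi_{\mathcal F}(z_t-\eta_tg_t)$. Since $0\in\mathcal F$, we have $\|m_t\|\le\|\hat m_t\|\le\lambda_t$ and $\|z_t\|\le D$. We use the standard estimates

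$$\sum_{t\le T}\frac{\|g_t\|^2}{b_t}\le2(b_T-b_0),\qquad\sum_{t\le T}\frac{\|g_t\|^2}{b_t^2}\le2\ell_T.\tag{A.7}$$

*Step 1: the reference points.* Nonexpansiveness of the projection gives

$$\langle g_t,z_t-u\rangle\le\frac{\eta_t}2\big(\|m_{t-1}\|^2-\|m_t\|^2+\|g_t\|^2\big)+\langle m_t-m_{t-1},u\rangle.$$

Sum over $t$ and use $\langle m_T,u\rangle-\eta_T\|m_T\|^2/2\le\|u\|^2/(2\eta_T)$. This yields

$$\sum_t\langle g_t,z_t-u\rangle\le\frac{\|u\|^2\lambda_T}{2D}-\frac12\sum_t(\eta_{t-1}-\eta_t)\|m_{t-1}\|^2+\frac D2\sum_t\frac{\|g_t\|^2}{b_t}.$$

Let $\Delta_t=\lambda_t-\lambda_{t-1}$. We claim that

$$(\eta_{t-1}-\eta_t)\|m_{t-1}\|^2=D\Delta_t\frac{\|m_{t-1}\|^2}{\lambda_{t-1}\lambda_t}\ge D\Big(\Delta_t-\frac{2\|g_t\|^2}{b_t}\Big).$$

If $\lambda_t$ equals $\lambda_{t-1}$ or $b_t$, then $\Delta_t\le b_t-b_{t-1}\le\|g_t\|^2/b_t$, so the right side is nonpositive. Otherwise $\lambda_t=\|\hat m_t\|$. Then $\Delta_t\le\|g_t\|$ and $\|m_{t-1}\|\ge\lambda_t-\|g_t\|\ge0$. The middle fraction is therefore at least $1-2\|g_t\|/b_t$, and the claim follows. With Eq. A.7 we obtain

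$$\sum_t\langle g_t,z_t-u\rangle\le3Db_T-\mu D\lambda_T=Db_T(3-\mu y),\qquad y:=\frac{\lambda_T}{b_T}\ge1.\tag{A.8}$$

*Step 2: the tracking error.* Let $e_t=w_t-z_t$ and $\varepsilon_t=\|w_{t+1}-z_t'\|$, with $\varepsilon_0=0$. Let $\sigma_t=\langle g_t,e_t\rangle/\|g_t\|$, with $\sigma_t=0$ if $g_t=0$, and let $s_t=(\sigma_t)_+$. Then $\sigma_t=(\bar A_t-\eta_t)\|g_t\|$, and

$$\varepsilon_t^2\le\|e_t-(A_t-\eta_t)g_t\|^2=\|e_t\|^2-\sigma_t^2+(A_t-\bar A_t)^2\|g_t\|^2.$$

If $\bar A_t\ge-\omega_t$, then $|A_t-\bar A_t|\le\omega_t$. Otherwise $A_t=0$ and $\sigma_t\le\bar A_t\|g_t\|\le0$, so $\varepsilon_t\le\|e_t\|$ and $s_t=0$. In both cases,

$$\varepsilon_t^2+s_t^2\le\|e_t\|^2+\omega_t^2\|g_t\|^2.\tag{A.9}$$

Moreover, $\|z_t-z'_{t-1}\|\le D(1-\lambda_{t-1}/\lambda_t)$. Hence

$$\|e_t\|\le\varepsilon_{t-1}+\beta_t,\qquad\beta_t:=D\log(\lambda_t/\lambda_{t-1}).\tag{A.10}$$

The regret is at most the right side of Eq. A.8 plus $\sum_t\|g_t\|s_t$. We bound this sum in two ways.

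*Step 3: arbitrary weights.* Put $Y_t=(\varepsilon_t^2+\sum_{i\le t}s_i^2)^{1/2}$. Eqs. A.9 and A.10 give $Y_t^2\le(Y_{t-1}+\beta_t)^2+\omega_t^2\|g_t\|^2$. By induction and Eq. A.7,

$$Y_T\le\sum_t\beta_t+\Big(\sum_t\omega_t^2\|g_t\|^2\Big)^{1/2}\le D\big(\ell_T+\log y+\kappa\sqrt{2\ell_T}\big).$$

The Cauchy–Schwarz inequality gives $\sum_t\|g_t\|s_t\le b_TY_T$. Add Eq. A.8 and use

$$\log y-\mu y\le\log(1/\mu)-1.\tag{A.11}$$

This proves the first bound in Eq. 7.

*Step 4: the bound in terms of $\rho_T$.* Put $B=\rho_T+D$, so that $\|e_t\|\le B$ for $t\le T$. By Eq. A.10, $\|e_t\|^2-\varepsilon_{t-1}^2\le2B\beta_t$. Multiply Eq. A.9 by $b_t$ and sum:

$$\begin{aligned}\sum_tb_ts_t^2&\le\sum_t\big(b_t\|e_t\|^2-b_{t-1}\varepsilon_{t-1}^2\big)+2\kappa^2D^2b_T\\&\le B^2b_T+2B\sum_tb_{t-1}\beta_t+2\kappa^2D^2b_T.\end{aligned}$$

Since $b_{t-1}\le\min\{\lambda_{t-1},b_T\}$,

$$\sum_tb_{t-1}\beta_t\le D\int_0^{\lambda_T}\frac{\min\{\lambda,b_T\}}\lambda\,d\lambda=Db_T(1+\log y).$$

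Now use $\|g_t\|s_t\le b_ts_t^2/(2B)+B\|g_t\|^2/(2b_t)$ and $B\ge D$ to get

$$\sum_t\|g_t\|s_t\le\tfrac32Bb_T+\kappa^2Db_T+Db_T(1+\log y).$$

Adding Eq. A.8 and applying Eq. A.11 proves the second bound. Finally, $R_T$ is additive over the layers. □

### Proof of Theorem 3

*Reduction to the plane.* Identify a plane in each layer with $\mathbb R^2$, and play $g_t^j=G_jg_t$ with $g_t\in\mathbb R^2$ and $\|g_t\|\le1$. The vector $\sum_jG_jw_t^j$ follows Eq. 1 with the single rate $\sum_jG_j^2A_t^j$, and it has the same $W_t$ as the network. We may therefore work with one planar layer, in which

$$W_t\ge r\|\theta_t\|-\mathcal R(t),\qquad r:=\sum_jr_jG_j.\tag{A.12}$$

Appending zero gradients shows that $\mathcal R$ is non-decreasing. Fix $\delta\in(0,1)$. Since $\mathcal R(t)=o(t)$, there is an $x_0\ge6$ such that

$$\mathcal R(\lfloor8x/\delta\rfloor)\le\delta r(x-2)\qquad\text{for all }x\ge x_0.\tag{A.13}$$

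Put $x_k=(1+\delta)^kx_0$.

*The gradients.* Phase $k$ starts at time $t_k$, with a centre $\xi_k$ at distance $x_k$ from $\theta_{t_k}$. Take $t_0=0$ and any $\xi_0$ of norm $x_0$. Play unit gradients that are neutral about $\xi_k$, always turning in the same sense, until $\langle\theta-\xi_k,\xi_k\rangle\ge0$.

Each step reduces the squared distance to $\xi_k$ by $1$ and turns through an angle between $1/x_k$ and $\pi/2$. The stopping condition describes a half-plane of directions, or holds at once if $\xi_k=0$. So the phase ends within $\pi x_k+1$ steps. These steps are available because $x_k^2-\pi x_k-1\ge(x_k-2)^2$ for $x_k\ge6$.

Let $t_{k+1}$ be the end of the phase, and write $\theta=\theta_{t_{k+1}}$, $W=W_{t_{k+1}}$ and $y_k=\|\theta-\xi_k\|$. Then

$$x_k-2\le y_k\le x_k,\qquad\|\theta\|\ge y_k,\qquad t_{k+1}\le4\sum_{i\le k}x_i\le8x_k/\delta.$$

Eqs. A.12 and A.13 give $W\ge(1-\delta)ry_k$. The next centre is

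$$\xi_{k+1}=\theta+\frac{x_{k+1}}{y_k}(\xi_k-\theta).$$

*The accumulated loss.* Put $H_k=a_{t_k}(\xi_k)$, so that $H_0=0$. By Lemma 1, $H_k=a_{t_{k+1}}(\xi_k)$. The function $a_{t_{k+1}}$ is affine and equals $W$ at $\theta$. Therefore

$$\frac{H_{k+1}}{x_{k+1}}=\frac{H_k}{y_k}-\frac W{y_k}\Big(1-\frac{y_k}{x_{k+1}}\Big)\le\frac{H_k}{y_k}-\frac{r\delta(1-\delta)}{1+\delta}.$$

By induction $H_k\le0$, and hence $H_k/y_k\le H_k/x_k$. It follows that

$$-H_k\ge k\,x_k\,\frac{r\delta(1-\delta)}{1+\delta}.\tag{A.14}$$

*The final steps.* Given a large $T$, let $k$ be the largest index with $x_k^2+8x_k/\delta+1\le T$. Follow the construction up to time $t_k$. Then play $\lceil x_k^2\rceil$ neutral steps of equal norm at most $1$, which bring $\theta$ to $\xi_k$ as in Lemma 2. Fill the remaining rounds with zero gradients. Lemma 1 gives $R_T(0)=-W_T=-H_k$.

As $T\to\infty$,

$$x_k\ge(1-o(1))\frac{\sqrt T}{1+\delta},\qquad k\delta\ge\log\frac{x_k}{x_0}\ge\big(\tfrac12-o(1)\big)\log T.$$

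Eq. A.14 now yields

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\sqrt T\log T}\ge\frac{r(1-\delta)}{2(1+\delta)^2}.$$

Letting $\delta\to0$ proves the lower bound. A rule for which $\mathcal R(T)/T\not\to0$ has an infinite upper limit in Eq. 9. The matching upper bound is Eq. 8, applied in each layer with $D$ decreasing to $r_j$. □

## References

1. Ioannou G, Tagaris T, Stafylopatis A (2023) AdaLip: an adaptive learning rate method per layer for stochastic optimization. Neural Process Lett 55:6311–6338
2. Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. In: ICML
3. Duchi J, Hazan E, Singer Y (2011) Adaptive subgradient methods for online learning and stochastic optimization. J Mach Learn Res 12:2121–2159
4. McMahan HB, Streeter M (2010) Adaptive bound optimization for online convex optimization. In: COLT
5. Reddi SJ, Kale S, Kumar S (2018) On the convergence of Adam and beyond. In: ICLR
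6. Luo L, Xiong Y, Liu Y, Sun X (2019) Adaptive gradient methods with dynamic bound of learning rate. In: ICLR
7. Meunier E, Hendrickx JM. Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646
8. Orabona F, Pál D (2018) Scale-free online learning. Theor Comput Sci 716:50–69
9. Nesterov Y (2009) Primal-dual subgradient methods for convex problems. Math Program 120:221–259
10. Fang H, Harvey NJA, Portella VS, Friedlander MP (2020) Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585
11. Orabona F, Pál D (2016) Coin betting and parameter-free online learning. In: NeurIPS
12. Carmon Y, Hinder O (2022) Making SGD parameter-free. In: COLT
13. Defazio A, Mishchenko K (2023) Learning-rate-free learning by D-Adaptation. In: ICML
14. Ivgi M, Hinder O, Carmon Y (2023) DoG is SGD's best friend: a parameter-free dynamic step size schedule. In: ICML
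15. Rakhlin A, Sridharan K (2017) On equivalence of martingale tail bounds and deterministic regret inequalities. In: COLT
16. Foster DJ, Rakhlin A, Sridharan K (2018) Online learning: sufficient statistics and the Burkholder method. In: COLT
17. Foster DJ, Rakhlin A, Sridharan K (2017) ZigZag: a new approach to adaptive online learning. In: COLT
18. Burkholder DL (1984) Boundary value problems and sharp inequalities for martingale transforms. Ann Probab 12:647–702
19. Burkholder DL (1988) Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158:75–94
20. Abernethy J, Bartlett PL, Rakhlin A, Tewari A (2008) Optimal strategies and minimax lower bounds for online convex games. In: COLT
21. Kaczmarz S (1937) Angenäherte Auflösung von Systemen linearer Gleichungen. Bull Int Acad Pol Sci Lett A 35:355–357
22. Osękowski A (2012) Sharp martingale and semimartingale inequalities. Birkhäuser, Basel
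23. Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton
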